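# Efficient Inference With Negative Controls When Bridge Functions Are Not Unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative controls identify a causal effect through two bridge functions, which are often not unique. Kallus, Mao, Uehara and Zhang showed that identification and root-$n$ estimation do not need uniqueness. Their efficiency theorem does need it, along with closedness and limited ill-posedness. Later estimators are asymptotically normal without uniqueness, but their Wald intervals can undercover at nearby laws. We find the efficiency bound without uniqueness, closedness or any limit on ill-posedness. We assume an entropy exponent below two, together with interiority, noise and critic-richness conditions. The tangent cone is a union of linear spaces, one for each pair of bridge functions. At every confidence level we identify the exact smallest asymptotic length of a uniformly valid confidence set, and show that it can be approached without knowing the law. As the confidence level grows, its leading term is governed by a max–min variance and its second term by a Gaussian width. An explicit union of Wald intervals attains both terms. In an example it is shorter than every valid interval of Wald form by an arbitrarily large factor.

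## 1 Introduction

Observational studies rarely record every confounder. A pair of negative controls can stand in for the missing ones, provided that certain integral equations have solutions, called bridge functions (Miao et al., 2018; Cui et al., 2024). Analysts make existence plausible by collecting many proxies. Doing so tends to give both equations many solutions.

Kallus, Mao, Uehara and Zhang (2021), henceforth KMUZ, developed a theory that largely tolerates this. They identify the effect from arbitrary solutions (their Theorem 4). They estimate it at rate $n^{-1/2}$ when two classes with entropy exponent $\beta<2$ each contain a solution (Corollary 12). Their strongest conclusion is efficient inference (Theorems 23 and 33). It further requires unique solutions, closedness of the critic classes and limited ill-posedness, and its lower bound requires a bijective operator.

Bennett et al. (2022, 2023) and Zhang et al. (2023) recovered asymptotic normality by selecting particular solutions. Graham and Rotnitzky (2026) then showed that nonuniqueness can destroy pathwise differentiability, so that Wald intervals around asymptotically linear estimators undercover along local alternatives. The classical efficiency bound does not exist at such laws. This paper determines what replaces it. We make three contributions.

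- **The exact bound.** We compute the tangent cone of the realizability model (Theorem 1). For every level, we find the optimal asymptotic length of a uniformly valid confidence set, with matching upper and lower bounds (Theorem 2).
- **Its value.** The bound is the efficient Wald length when the bridges are unique. In general we evaluate it up to an additive error that vanishes as the confidence level tends to one (Theorem 3). The relevant variance can be far from that of both the best and the worst doubly robust score.
- **An explicit procedure.** A reweighted minimax objective gives a uniformly valid interval that meets the bound up to the same error. With unique bridges, its midpoint is asymptotically normal with variance no larger than in KMUZ (Theorem 4).

Section 2 gives the setup, Section 3 the bound and Section 4 the procedure. Section 5 discusses related work, and Section 6 concludes. Appendix A treats the latent causal model, and Appendix B contains the remaining proofs.

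## 2 Setup

We observe $n$ independent copies of a Euclidean vector $O=(Y,W,Z,A,X)$. Its components are an outcome, a negative control outcome, a negative control action, an action and covariates. For a known contrast $\pi$ and a base measure $\mu$, the target is the generalized average causal effect
$$E\int Y(a)\,\pi(a\mid X)\,d\mu(a).$$
The negative control assumptions (KMUZ, Assumption 1) are consistency, the two exclusion restrictions, overlap, and $(A,Z)\perp(Y(a),W)\mid U,X$ for an unobserved $U$. Functions $h(W,A,X)$ and $q(Z,A,X)$ are *true bridge functions* if, respectively,
$$E[Y-h\mid A,U,X]=0,\qquad E[\pi q\mid A,U,X]=\pi/f(A\mid U,X).$$

Let $(\mathcal Th)(w,x)=\int h(w,a,x)\pi(a\mid x)\,d\mu(a)$. For a candidate pair $\gamma=(h,q)$ and a pair of critics $\nu=(g(Z,A,X),k(W,A,X))$, put
$$\phi_\gamma=\pi q(Y-h)+\mathcal Th,\qquad B_\gamma\nu=g(Y-h)+\mathcal Tk-\pi qk,\qquad F_{\gamma,\nu}=\phi_\gamma+B_\gamma\nu .$$
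Write $Pf=E_Pf(O)$. The observed bridge equations state that $PB_\gamma\nu=0$ for all bounded $\nu$. Given bridge classes $\mathbb H,\mathbb Q$, let $\Gamma=\Gamma(P)$ be the set of solutions in $\mathbb H\times\mathbb Q$. Our model is realizability alone:
$$\mathcal M=\{P:\Gamma(P)\neq\emptyset\}.$$

For $\bar\gamma=(\bar h,\bar q)\in\Gamma$ let $J=J(P)=P\phi_{\bar\gamma}$. The bridge equations give, for all $\gamma$ and $\nu$,
$$PF_{\gamma,\nu}-J=-P\big[\pi(q-\bar q)(h-\bar h)+g(h-\bar h)+\pi k(q-\bar q)\big].\tag{1}$$
In particular $J$ does not depend on $\bar\gamma$. By Theorem 4 of KMUZ, $J$ equals the causal effect when the negative control assumptions hold and at least one true bridge function exists.

We draw $g$ and $k$ from critic classes $\mathbb Q'$ and $\mathbb H'$, and write $\mathcal K=\mathbb Q'\times\mathbb H'$. The following is assumed throughout.

**Assumption 1** (Function classes).

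1. $|Y|$, $|\pi|$ and $\int|\pi(a\mid x)|\,d\mu(a)$ are bounded by a known constant.
2. $\mathbb H,\mathbb Q,\mathbb H',\mathbb Q'$ are compact in the sup norm. Their log covering numbers at radius $\epsilon$ are at most $c_0\epsilon^{-\beta}$, where $0<\beta<2$.
3. $\mathbb H'$ and $\mathbb Q'$ are convex and symmetric. Under every law, their linear spans are dense in $L_2(W,A,X)$ and $L_2(Z,A,X)$.

Condition 3 is a design choice and does not restrict $P$. For instance, one can take $\{\sum_ja_j2^{-j}f_j:|a_j|\le1\}$, where the $f_j$ are the indicators of rational boxes.

**Example 1** (Redundant proxies). Let $Y,W,Z$ be uniform on $\{\pm1\}$ and $A$ uniform on $\{0,1\}$, all independent, with no covariates. Let $\pi(a)=a$, so that the target is $E[Y(1)]$. For $r>0$ take
$$\mathbb H=\{c_A+u_AW:|c_a|\le1,\ |u_a|\le r\},\qquad \mathbb Q=\{d+vZ:|d-2|\le1,\ |v|\le r\}.$$
Then $\Gamma$ consists of all pairs with $c_0=c_1=0$ and $d=2$. This law is unconfounded, but it has weakly confounded neighbors in $\mathcal M$.

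**Notation.** An unlabelled norm is the sup norm for functions and pairs of functions, and the operator norm for operators. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and $L_2^0$ for its mean-zero subspace. Let $E_n$ be the empirical mean and $\mathbb G_n=\sqrt n(E_n-P)$. Let $\Phi,\varphi$ be the standard normal distribution function and density. Put $z=\Phi^{-1}(1-\alpha/2)$ and $b=1-\beta/2$. A sequence $P_n\in\mathcal M$ *has score* $s$ at $P$ if
$$\int\Big[\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12s\,dP^{1/2}\Big]^2\to0 .$$

## 3 The Efficiency Bound Without Uniqueness

### 3.1 The Tangent Cone

Fix $P\in\mathcal M$. For $(h,q)\in\Gamma$, the action bridge equation gives $\mathcal Tk=E[\pi qk\mid W,X]$. Hence $B_\gamma$ extends to the Hilbert space $\mathcal V$ of pairs $\nu$ with finite norm $(\|g\|_2^2+\|\pi k\|_2^2)^{1/2}$. Define
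$$\mathcal N=\mathcal N(P)=\{\nu\in\mathcal V:PB_\gamma\nu=0\text{ for every }\gamma\in\mathbb H\times\mathbb Q\}.$$
These critics say nothing about which candidate is correct. They can therefore serve as control variates.

**Definition 1** (Max–min variance). For $\gamma\in\Gamma$, let $\mathcal S_\gamma=\{s\in L_2^0:s\perp B_\gamma\mathcal N\}$. Let $\psi_\gamma$ be the projection of $\phi_\gamma-J$ on $\mathcal S_\gamma$, and let $\sigma_\gamma=\|\psi_\gamma\|_2$. Put
$$\sigma_*^2=\sup_{\gamma\in\Gamma}\sigma_\gamma^2=\sup_{\gamma\in\Gamma}\ \inf_{\nu\in\mathcal N}\ \operatorname{Var}(\phi_\gamma+B_\gamma\nu).$$

Our exact results concern the set $\mathcal M_0\subseteq\mathcal M$ of laws that satisfy the next assumption. Coverage will always be required over all of $\mathcal M$.

**Assumption 2** (Regularity at $P$).

1. *Interiority.* $\mathbb H$ and $\mathbb Q$ are convex, and $P\mathcal Th$ is not constant over $h\in\mathbb H$. Some $\gamma^\circ=(h^\circ,q^\circ)\in\Gamma$ and $\epsilon>0$ satisfy $h^\circ+\epsilon(\mathbb H-\mathbb H)\subseteq\mathbb H$ and $q^\circ+\epsilon(\mathbb Q-\mathbb Q)\subseteq\mathbb Q$.
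2. *Noise.* For some $c>0$, $E[\operatorname{Var}(Y\mid W,Z,A,X)\mid Z,A,X]\ge c$, and one of the following holds:
   - (a) $\operatorname{Var}(q\mid W,A,X)\ge c$ on $\{\pi\ne0\}$ for all $(h,q)\in\Gamma$;
   - (b) $\mu$ is counting measure and $\Pr(\pi(A\mid X)=0\mid W,X)\ge c$.
3. *Rich critics.* $\operatorname{span}(\mathcal K)\cap\mathcal N$ is dense in $\mathcal N$.

For norm balls, interiority asks that one solution pair lie strictly inside the balls. For a counterfactual mean, condition 2(b) is ordinary overlap.

Condition 3 is trivial if $\mathcal N=\{0\}$. It also holds whenever $\mathcal N$ has finite codimension, because a dense subspace meets every closed subspace of finite codimension densely. This covers all finite-dimensional bridge classes. It also covers arbitrary proxies when $U,A,X$ take finitely many values. None of the conditions bounds a singular value of the conditional expectation operators from below.

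**Theorem 1** (Tangent cone). *Let $P\in\mathcal M_0$. The scores of sequences in $\mathcal M$ are exactly the elements of $\bigcup_{\gamma\in\Gamma}\mathcal S_\gamma$. If $(P_n)$ has score $s\in\mathcal S_\gamma$, then $\sqrt n\{J(P_n)-J\}\to\langle s,\psi_\gamma\rangle$.*

Thus several branches of the model meet at $P$, each with its own efficient influence function $\psi_\gamma$. A small perturbation can preserve one bridge pair and destroy the others. A valid procedure must allow for every branch.

### 3.2 Shortest Honest Confidence Sets

A sequence $C=(C_n)$ of possibly randomized confidence sets is *honest* if
$$\liminf_n\inf_{P'\in\mathcal M}P'\{J(P')\in C_n\}\ge1-\alpha .$$
Let $|C_n|$ denote Lebesgue measure. To exclude superefficiency, we measure length at $P$ and also at those neighbors that preserve all its bridge pairs to first order. With $\mathcal S_\cap=\bigcap_\gamma\mathcal S_\gamma$, define
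$$\operatorname{Len}_{P,S}(C)=\sup\Big\{\limsup_n\sqrt n\,E_{P_n}|C_n|:\ (P_n)\text{ has score }s\in\mathcal S_\cap,\ \|s\|_2\le S\Big\}.$$
With unique bridges, $\mathcal S_\cap$ is the whole tangent space, and this is the usual local minimax criterion.

Let $\mathcal L$ be the closed span of $\{F_{\gamma,\nu}-J:\gamma\in\Gamma,\nu\in\mathcal N\}$. By Lemma 8, there is a unique $s_0\in\mathcal L$ with $\langle s_0,F_{\gamma,\nu}\rangle=1$ for all such $\gamma,\nu$. This direction moves $J$ at unit speed on every branch. The directions on branch $\gamma$ that leave $J$ fixed form the space
$$\mathcal S_\gamma^0=\{s\in\mathcal L\cap\mathcal S_\gamma:\langle s,\psi_\gamma\rangle=0\}.$$
Let $G$ be the isonormal Gaussian process on $\mathcal L$, identified with its coordinates in an orthonormal basis.

**Definition 2** (Efficiency bound). Call a measurable $[0,1]$-valued function $p$ *feasible* if $Ep(G+s)\ge1-\alpha$ for every $s\in\bigcup_\gamma\mathcal S^0_\gamma$. Put
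$$\Lambda_\alpha(P)=\inf_{p\text{ feasible}}\int_{\mathbb R}Ep(G+\theta s_0)\,d\theta .$$

**Theorem 2** (Efficiency without uniqueness). *Let $\alpha\in(0,1)$.*

1. *For every $P\in\mathcal M_0$,*
$$\lim_{S\to\infty}\ \inf_{C\text{ honest}}\operatorname{Len}_{P,S}(C)=\Lambda_\alpha(P).$$
2. *For every $S$ there are honest procedures $C^{(1)},C^{(2)},\dots$, not depending on $P$, such that*
$$\limsup_{N\to\infty}\operatorname{Len}_{P,S}(C^{(N)})\le\Lambda_\alpha(P)\quad\text{for all }P\in\mathcal M_0 .$$

Attainment is the harder half. A feasible $p$ may depend on infinitely many coordinates, and each branch needs its own finite-dimensional approximation of $p$ to remain valid. There may be a continuum of branches. Lemma 9 shows that the approximations have sub-Gaussian increments across branches, so the entropy condition controls all of them together.

### 3.3 Evaluating the Bound

The hull of the intervals $G\psi_\gamma\pm z\sigma_\gamma$, $\gamma\in\Gamma$, has expected length
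$$L_P(z)=2E\max_{\gamma\in\Gamma}\{G\psi_\gamma+z\sigma_\gamma\}.$$

**Theorem 3** (Value of the bound). *Let $P\in\mathcal M_0$ and $z_1=\Phi^{-1}(1-\alpha)$.*

1. *For every $\alpha$,*
$$2\sigma_*\{(1-\alpha)z_1+\varphi(z_1)\}\le\Lambda_\alpha(P)\le L_P(z).$$
2. *If $\psi_\gamma$ does not depend on $\gamma$, then $\Lambda_\alpha(P)=2z\sigma_*$ for every $\alpha$.*
3. *There is a constant $C_P$ such that, for every $\alpha$,*
$$\Lambda_\alpha(P)\ge L_P(z)-C_P\,z^{-(2-\beta)/(2+\beta)}.$$
*Consequently, as $\alpha\to0$,*
$$\Lambda_\alpha(P)=2z\sigma_*+2E\max_{\gamma:\,\sigma_\gamma=\sigma_*}G\psi_\gamma+o(1).$$

Suppose that the conditional expectation operator is bijective and that $\mathbb H-\mathbb H$ and $\mathbb Q-\mathbb Q$ have dense spans. Then $\mathcal N=\{0\}$, and statement 2 returns the variance bound $\operatorname{Var}(\phi_\gamma)$ of KMUZ. In general, both the maximum over branches and the Gaussian width in statement 3 are unavoidable.

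**Example 1, Cont'd** (Redundant proxies). As $\gamma$ varies over $\Gamma$, $\operatorname{Var}(\phi_\gamma)$ ranges from $2$ to $2+3r^2/2+r^4/2$. Appendix B.5 shows that
$$\sigma_*^2=2+\frac{r^4}{2+3r^2},\qquad L_P(z)\le2z\sigma_*+2r .$$
So at any fixed level the optimal length is of order $r$ as $r$ grows. Appendix B.5 also shows that, if $\alpha<1/2$ and the scaled length of an honest interval converges in probability to a constant, that constant is at least $\sqrt2z_1r^2$. This applies to every honest Wald interval with a convergent scaled standard error. For $r=10$ and $\alpha=0.05$:

| Procedure | Honest | Limiting length $\times\sqrt n$ |
|---|---|---|
| Wald interval at the minimum-norm bridges | no | $5.5$ |
| Any honest interval with constant limiting length | yes | at least $232$ |
| The bound $\Lambda_\alpha$ and the interval of Section 4 (in its tuning limit) | yes | between $19.7$ and $43.3$ |

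## 4 An Explicit Minimax Procedure

Fix $0<\alpha'<\alpha$. Set aside a pilot sample of size $n_0=\lceil\sqrt n\rceil$, with empirical mean $E_{n_0}$. Removing it changes no limit, so we keep writing $n$ and $E_n$ for the remaining sample.

**Step I: plausible bridge pairs.** Let $\mathcal K^+$ consist of $\mathcal K$ and all pairs $(\pi(q-q'),0)$ and $(0,h-h')$ with $q,q'\in\mathbb Q$ and $h,h'\in\mathbb H$. Define
$$D(\gamma)=\sup_{0\ne\nu\in\mathcal K^+}\frac{\sqrt n\,|E_nB_\gamma\nu|}{\|\nu\|^b},\qquad \hat\Gamma=\{\gamma\in\mathbb H\times\mathbb Q:D(\gamma)\le\kappa+\inf D\}.$$
Here $\kappa=C_0\{1+\sqrt{\log(2/\alpha')}\}$, where $C_0$ is the constant of Lemma 6, which does not depend on $P$. Apart from its denominator, $D$ is the unstabilized minimax objective of KMUZ. The denominator forces small critics to be balanced more accurately, and this replaces their product rate condition.

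**Step II: control variates.** Let
$$\tilde{\mathcal N}=\Big\{\nu\in\mathcal K:\sup_{\gamma\in\mathbb H\times\mathbb Q}|E_{n_0}B_\gamma\nu|\le n_0^{-1/4}\Big\}.$$
For each $\gamma$, let $\hat\nu_\gamma$ minimize the pilot variance of $F_{\gamma,\nu}$ over $\nu\in\tilde{\mathcal N}$. Let $\hat J_\gamma=E_nF_{\gamma,\hat\nu_\gamma}$. Let $\hat\sigma_\gamma$ be the sample standard deviation of $F_{\gamma,\hat\nu_\gamma}$ plus $n^{-1/8}$.

**Step III: union.** With $\hat z=\Phi^{-1}(1-(\alpha-\alpha')/2)$, report
$$\hat C_n=\Big[\inf_{\gamma\in\hat\Gamma}\big(\hat J_\gamma-\hat z\hat\sigma_\gamma/\sqrt n\big),\ \sup_{\gamma\in\hat\Gamma}\big(\hat J_\gamma+\hat z\hat\sigma_\gamma/\sqrt n\big)\Big],$$
and let $\hat J$ be its midpoint.

For $\gamma\in\Gamma$, let $\psi^{\mathcal K}_\gamma$ be the element of least $L_2$ norm in $\{F_{\gamma,\nu}-J:\nu\in\mathcal K\cap\mathcal N\}$.

**Theorem 4** (The union interval under realizability).

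1. *$\inf_{P\in\mathcal M}P\{J(P)\in\hat C_n\}\ge1-\alpha-O(n^{-1/4})$, and $\sup_{P\in\mathcal M}E_P|\hat C_n|=O(n^{-1/2})$.*
2. *For every $P\in\mathcal M$ and every $S$,*
$$\operatorname{Len}_{P,S}(\hat C)\le2E\sup_{\gamma\in\Gamma}\{G\psi_\gamma^{\mathcal K}+\hat z\|\psi^{\mathcal K}_\gamma\|_2\}.$$
*If $P\in\mathcal M_0$ and $\mathcal K$ is replaced by $R\mathcal K$, the right side tends to $L_P(z)$ as $R\to\infty$ and $\alpha'\to0$.*
3. *Let $P\in\mathcal M$, and suppose that $\psi_\gamma^{\mathcal K}=\psi^{\mathcal K}$ does not depend on $\gamma$, as happens when the bridges are unique. Then $\sqrt n(\hat J-J)=\mathbb G_n\psi^{\mathcal K}+o_P(1)$, and $\|\psi^{\mathcal K}\|_2^2\le\min_{\gamma\in\Gamma}\operatorname{Var}(\phi_\gamma)$.*

Statement 3 gives the conclusion of Theorem 23 of KMUZ, with equal or smaller variance. It needs no closedness, no ill-posedness bound and no part of Assumption 2. For fixed classes with a common entropy exponent, verifying their rate condition through their Corollary 21 already requires $\beta<2$. Their theorem also permits classes that grow with $n$, which we do not treat.

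## 5 Related Literature

### 5.1 Negative Controls and Instrumental Variables

Cui et al. (2024) and KMUZ derive efficiency bounds under surjectivity or bijectivity of the conditional expectation operators. Ai and Chen (2012) and Severini and Tripathi (2012) give bounds for conditional moment and instrumental variable models. Ai and Shan (2025) and Chen and Xie (2025) show that overidentification allows one to improve on the doubly robust proximal estimator. Our projection on a single branch uses the same idea. Those bounds rest on a linear tangent space, whereas Theorem 1 gives a union of such spaces.

Bennett et al. (2022, 2023) and Zhang et al. (2023) obtain pointwise normal limits without uniqueness. Bennett et al. allow larger classes than we do, in exchange for source and closedness conditions. Smucler et al. (2025) show that Wald intervals are not uniformly valid over unrestricted models. The closest work is Graham and Rotnitzky (2026), who prove nondifferentiability using submodels in which a singular value vanishes at the root-$n$ rate. The same mechanism separates our branches. We add the complete tangent cone, the sharp bound and its attainment.

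### 5.2 Nonregular Inference

Combining a first-stage confidence set for a nuisance parameter with a union over that set follows Berger and Boos (1994). Chaudhuri and Zivot (2011) and Andrews (2017) use efficient scores in the second stage to retain efficiency under strong identification. Our optimality results cover laws at which the nuisance is not identified.

The link between expected length and testing is due to Pratt (1961), and the lower bound in Theorem 3(1) is his bound on one branch. Definition 2 is a weighted average power problem of the kind studied by Elliott et al. (2015). Zhao (2026) studies honest length in a different nonregular problem, inference after causal discovery. Our proofs also use Hunt–Stein averaging, set estimation as in Chernozhukov et al. (2007), and the Gaussian gradient bound of Bakry and Ledoux (1996).

## 6 Conclusions and Future Work

Nonunique bridge functions split the model into branches, and the efficiency bound is determined by all of these branches together. A union of their Wald intervals is optimal up to an error that vanishes as the confidence level grows.

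Several limitations remain. At a fixed level, $\Lambda_\alpha$ is the value of a Gaussian testing problem for which we have no general closed form. The procedures of Theorem 2(2) are randomized and come from an existence argument. We have not studied how to compute the union interval efficiently, nor the case $\beta\ge2$.

## Appendix A. The Lower Bounds in the Latent Causal Model

The model $\mathcal M$ is defined by observed equations. One might hope that knowing the latent structure permits shorter intervals. In the following discrete setting it does not.

**Proposition 5.** *Let all variables be finite-valued, with at least two actions and two outcome values. Suppose that $P$ arises from a negative control model with full support and true bridges $\gamma=(h,q)$, where $q(\cdot,a,x)$ is nonconstant whenever $\pi(a\mid x)\neq0$. If $P'$ and $\gamma'\in\Gamma(P')$ are close enough to $P$ and $\gamma$, then $P'$ arises from a negative control model with true bridges $\gamma'$.*

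The sequences constructed for Theorem 1 have bridge pairs that converge to $\gamma$. By Lemma 8(4), feasibility in Definition 2 need only be checked on a dense set of branches. Hence, if a dense subset of $\Gamma$ satisfies the proposition, our lower bounds hold even for procedures that are honest only over causal models. This is the case in Example 1, with $U$ constant and $v\ne0$.

*Proof.* Work separately for each $x$. Define two linear spaces:

- $E_1(h')$ consists of the arrays $m(y,w,a)$ for which $\sum_ym$ does not depend on $a$ and $\sum_{y,w}m\,(y-h')=0$ for every $a$.
- $E_2(q')$ consists of the arrays $\rho(z,a)$ for which $\sum_z\rho(z,a)q'(z,a)=\sum_{z,a'}\rho(z,a')$ whenever $\pi(a)\ne0$.

A finite sum $\sum_um_u\rho_u$ with positive factors from these spaces is a model of the required kind. Given $U=u$, generate $(W,Y(a))$ from $m_u$ and, independently, $(Z,A)$ from $\rho_u$. Conversely, $P$ has such a representation for $\gamma$.

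The constraints defining each space are linearly independent at $\gamma$, because $y$ and $q$ are nonconstant. The spaces therefore vary continuously near $\gamma$. Project the factors of $P$ to obtain nearby positive factors $m_u'\in E_1(h')$ and $\rho'_u\in E_2(q')$. The remainder $\delta=P'-\sum_um'_u\rho'_u$ is small, and it satisfies both observed bridge equations for $\gamma'$, which are linear in the law.

We now write $\delta$ as a sum of products. For each $w$, the array $\tilde\rho_w=\sum_y\delta(y,w,\cdot,\cdot)$ lies in $E_2(q')$. Let $\tilde m_w\in E_1(h')$ be a signed array supported on that $w$, with mass one and $y$-mean $h'(w,a)$ for each $a$. Then $\delta_1=\delta-\sum_w\tilde m_w\tilde\rho_w$ sums to zero over $y$ and satisfies the outcome equation. Hence
$$\tilde m_{z,a}(y,w,a')=1\{a'=a\}\,\delta_1(y,w,z,a)$$
lies in $E_1(h')$. Choose $\tilde\rho_{z,a}\in E_2(q')$ whose restriction to arm $a$ is the point mass at $z$. This is possible because on every other arm we can prescribe the total mass and, if $\pi\neq0$ there, also the $q'$-weighted mass. Then $\delta_1=\sum_{z,a}\tilde m_{z,a}\tilde\rho_{z,a}$.

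The arrays $\tilde m_w$ and $\tilde\rho_{z,a}$ can be chosen bounded for $\gamma'$ near $\gamma$. After rescaling, $\delta=\sum_{j=1}^M\tilde m_j\tilde\rho_j$, with $M$ fixed and all factors $O(\|\delta\|^{1/2})$. Finally,
$$m_1'\rho_1'+\delta=\frac1{2M}\sum_{j=1}^M\sum_{\pm}(m'_1\pm\sqrt M\tilde m_j)(\rho_1'\pm\sqrt M\tilde\rho_j).$$
Every factor on the right is positive when $\delta$ is small. ∎

## Appendix B. Proofs

Constants $C$ may change from line to line. Minimizers over compact sets are selected measurably, and probability spaces are completed. We prove Theorem 4 before Theorem 2, which uses it.

### B.1 Supporting Lemmas

We use two standard results.

*Dudley's bounds* (Vershynin, 2018, Theorem 8.1.6; van der Vaart and Wellner, 1996, Corollary 2.2.8). Let a separable process satisfy $\Pr\{|X_t-X_{t'}|>u\,d(t,t')\}\le2e^{-u^2/2}$. Put $\mathcal E(\delta)=\int_0^\delta\sqrt{\log N(\epsilon,d)}\,d\epsilon$. If the index set has diameter at most $\delta$, then $\sup_{t,t'}|X_t-X_{t'}|\le C\{\mathcal E(\delta)+u\delta\}$ with probability at least $1-2e^{-u^2}$. In general, $E\sup_{d(t,t')\le\delta}|X_t-X_{t'}|\le C\mathcal E(\delta)$. In all our applications $\mathcal E(\delta)\le C\delta^b$.

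*Local asymptotic normality* (van der Vaart and Wellner, 1996, Lemma 3.10.11). If $(P_n)$ has score $s$, the log likelihood ratio of the sample is $\mathbb G_ns-\|s\|_2^2/2+o_P(1)$. In particular, $(P_n)$ is contiguous to $P$.

Let $\mathcal F$ consist of all functions $B_\gamma\nu$ and $\phi_{\gamma'}+B_\gamma\nu$ with $\gamma,\gamma'\in\mathbb H\times\mathbb Q$ and $\nu\in\mathcal K^+$. It is compact with sup-norm entropy $O(\epsilon^{-\beta})$, and hence Donsker. Put
$$\Omega_n=\sup_{f\ne f'\in\mathcal F}\frac{|\mathbb G_n(f-f')|}{\|f-f'\|^b}.$$

**Lemma 6** (Hölder modulus). *There are constants $C$ and $C_0$, depending only on the classes and bounds in Assumption 1, such that the following holds for every $P$, $n$ and $u\ge0$. We have $\Pr\{\Omega_n>C(1+u)\}\le2e^{-u^2}$. If $\gamma\in\Gamma(P)$, then $D(\gamma)\le C\Omega_n$, so $\Pr\{D(\gamma)>C_0(1+u)\}\le2e^{-u^2}$.*

*Proof.* Rescale so that $\mathcal F$ has diameter at most $1/2$. By Hoeffding's inequality, $\mathbb G_n$ has sub-Gaussian increments in the sup norm. Apply Dudley's tail bound to the differences $f-f'$ of norm at most $2^{-j}$. Outside an event of probability $2e^{-u^2-j}$, all of them satisfy
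$$|\mathbb G_n(f-f')|\le C\big(2^{-jb}+2^{-j}\sqrt{u^2+j}\big)\le C(1+u)2^{-jb}.$$
A union bound over $j\ge1$ gives the first claim. For $\gamma\in\Gamma$ we have $\sqrt nE_nB_\gamma\nu=\mathbb G_nB_\gamma\nu$ and $\|B_\gamma\nu\|\le C\|\nu\|$, which gives the second. ∎

It follows that the processes $\mathbb G_n$ and their Gaussian limits are tight in $C(\mathcal F)$, uniformly over all laws.

**Lemma 7** (Expansion). *Let $P\in\mathcal M$.*

1. *For every sample, and all $\gamma\in\hat\Gamma$, $\nu\in\mathcal K$, $\bar\gamma\in\Gamma$ and $\bar\nu\in\mathcal K\cap\mathcal N$,*
$$\big|\sqrt n(E_nF_{\gamma,\nu}-J)-\mathbb G_nF_{\bar\gamma,\bar\nu}\big|\le C(\kappa+\Omega_n)\big(\|\gamma-\bar\gamma\|+\|\nu-\bar\nu\|\big)^b,\tag{2}$$
*where $C$ does not depend on $P$.*
2. *Let $\tilde\Gamma=\{\gamma\in\mathbb H\times\mathbb Q:\sup_{\nu\in\mathcal K}|E_{n_0}B_\gamma\nu|\le n_0^{-1/4}\}$. With probability tending to one, $\tilde\Gamma\supseteq\Gamma$ and $\tilde{\mathcal N}\supseteq\mathcal K\cap\mathcal N$. The two corresponding Hausdorff distances tend to zero in probability, and so does $\sup_{\gamma\in\hat\Gamma}\operatorname{dist}(\gamma,\Gamma)$.*

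*Proof.* On $\hat\Gamma$ we have $D(\gamma)\le\kappa+D(\bar\gamma)\le\kappa+C\Omega_n$. Write
$$F_{\gamma,\nu}-F_{\bar\gamma,\bar\nu}=B_\gamma(\pi(q-\bar q),0)+2B_\gamma\tfrac{\nu-\bar\nu}2+\big\{\phi_{(h,\bar q)}+B_\gamma\bar\nu-F_{\bar\gamma,\bar\nu}\big\}.$$
The critics in the first two terms lie in $\mathcal K^+$, so $D(\gamma)$ bounds the empirical means of these terms. The last term has mean zero under $P$. It is a difference of two members of $\mathcal F$ and has norm at most $C\|\gamma-\bar\gamma\|$, so $\Omega_n$ bounds its empirical mean. This proves (2).

The function $\gamma\mapsto\sup_{\nu\in\mathcal K}|PB_\gamma\nu|$ is continuous on a compact set. It vanishes exactly on $\Gamma$, because by Assumption 1(3) no nonzero finite signed measure annihilates a critic class. Likewise, $\nu\mapsto\sup_\gamma|PB_\gamma\nu|$ is continuous on $\mathcal K$ and vanishes exactly on $\mathcal K\cap\mathcal N$. Each function is therefore bounded away from zero outside any neighborhood of its zero set. By Lemma 6, their pilot versions have uniform error $O_P(n_0^{-1/2})$, and the first function is $O_P(n^{-1/2})$ on $\hat\Gamma$. Statement 2 follows. ∎

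For $\gamma,\gamma'\in\Gamma$ we have
$$\phi_\gamma-\phi_{\gamma'}=B_\gamma(\pi(q-q'),0)+B_{\gamma'}(0,h-h'),$$
and both critics lie in $\mathcal N$. Hence
$$\langle s,F_{\gamma,\nu}\rangle=\langle s,F_{\gamma',\nu'}\rangle\qquad\text{for }s\in\mathcal S_\gamma\cap\mathcal S_{\gamma'}\text{ and }\nu,\nu'\in\mathcal N.\tag{3}$$
Identify $\nu\in\mathcal V$ with $(g,\pi k)$. With $\bar s=E[s\mid W,X]$, the adjoint of $B_\gamma$ for $\gamma\in\Gamma$ is
$$B_\gamma^*s=\big(E[s(Y-h)\mid Z,A,X],\ 1\{\pi\ne0\}\,E[q(\bar s-s)\mid W,A,X]\big).$$

**Lemma 8** (Geometry of the branches). *Let $P\in\mathcal M_0$, and let $\gamma$ range over $\Gamma$.*

1. *$B_\gamma^*$ has a right inverse $B_\gamma^-$ with range in $L_2^0$. It is bounded on $L_2$ and on $L_\infty$, uniformly in $\gamma$. Hence $\|B_\gamma\nu\|_2\ge c_1\|\nu\|_{\mathcal V}$ for some $c_1>0$.*
2. *There is a unique $s_0\in\mathcal L$ with $\langle s_0,F_{\gamma,\nu}\rangle=1$ for all $\gamma\in\Gamma$ and $\nu\in\mathcal N$.*
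3. *Let $\mathcal C\subseteq\mathcal N$ be closed and convex, with $0\in\mathcal C$. The least-norm element of $\{F_{\gamma,\nu}-J:\nu\in\mathcal C\}$ is Lipschitz in $\gamma$ as a map into $L_2$, with a constant independent of $\mathcal C$.*
4. *Let $\mathcal C\subseteq\mathcal N$ be a closed subspace. The projection on the span of $\{F_{\gamma,\nu}-J:\nu\in\mathcal C\}$ is Lipschitz in $\gamma$ in operator norm, with a constant independent of $\mathcal C$.*

*Proof.* (1) Given $(v_1,v_2)\in\mathcal V$, we first find $u(W,Z,A,X)$ with $E[u\mid W,X]=0$ and with $E[qu\mid W,A,X]=-v_2$ on $\{\pi\ne0\}$. Write $q_w=E[q\mid W,A,X]$.

- Under Assumption 2(2a), take $u=-v_2(q-q_w)/\operatorname{Var}(q\mid W,A,X)$ on $\{\pi\neq0\}$ and $u=0$ elsewhere.
- Under Assumption 2(2b), $q_w=1/f(A\mid W,X)\ge1$ on $\{\pi\ne0\}$. Take $u=-v_2/q_w$ there. On $\{\pi=0\}$, take the function of $(W,X)$ that makes $E[u\mid W,X]=0$.

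With $\varepsilon=Y-E[Y\mid W,Z,A,X]$, set
$$B_\gamma^-(v_1,v_2)=u+\varepsilon\,\frac{v_1-E[u(Y-h)\mid Z,A,X]}{E[\varepsilon^2\mid Z,A,X]}.$$
Substitution gives $B_\gamma^*B_\gamma^-=I$, and all denominators are bounded below. Taking adjoints gives the lower bound on $B_\gamma$.

(2) Choose $\dot h\in\mathbb H-\mathbb H$ with $P\mathcal T\dot h\ne0$. Let $s=\varepsilon E[\dot h\mid Z,A,X]/E[\varepsilon^2\mid Z,A,X]$. For $\gamma\in\Gamma$ and $\nu\in\mathcal N$,
$$\langle s,F_{\gamma,\nu}\rangle=P[(\pi q+g)\dot h]=P\mathcal T\dot h .$$
Normalize $s$ and project it on $\mathcal L$. Uniqueness holds because the functions $F_{\gamma,\nu}-J$ span $\mathcal L$.

(3) The maps $\gamma\mapsto\phi_\gamma$ and $\gamma\mapsto B_\gamma$ are bounded and Lipschitz. By (1) and comparison with $\nu=0$, the minimizers $\nu_\gamma$ are bounded in $\mathcal V$. Put $\nabla_\gamma(\nu)=B^*_\gamma(F_{\gamma,\nu}-J)$ and $d=\nu_{\gamma'}-\nu_\gamma$. Optimality gives $\langle\nabla_\gamma(\nu_\gamma),d\rangle\ge0\ge\langle\nabla_{\gamma'}(\nu_{\gamma'}),d\rangle$. Therefore
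$$c_1^2\|d\|_{\mathcal V}^2\le\langle\nabla_\gamma(\nu_{\gamma'})-\nabla_\gamma(\nu_\gamma),d\rangle\le\langle\nabla_\gamma(\nu_{\gamma'})-\nabla_{\gamma'}(\nu_{\gamma'}),d\rangle\le C\|\gamma-\gamma'\|\,\|d\|_{\mathcal V}.$$

(4) The span is the range of the operator $\bar B_\gamma(t,\nu)=t(\phi_\gamma-J)+B_\gamma\nu$ on $\mathbb R\times\mathcal C$. Since $\langle s_0,\bar B_\gamma(t,\nu)\rangle=t$, statement 1 shows that $\bar B_\gamma$ is uniformly bounded below. The projection is $\bar B_\gamma(\bar B_\gamma^*\bar B_\gamma)^{-1}\bar B_\gamma^*$, and each factor is bounded and Lipschitz. ∎

Let $G'$ be an independent copy of $G$. For a contraction $K$ on $\mathcal L$, the process $G^K=KG+(I-KK^*)^{1/2}G'$ is again isonormal. Put $p_K(G)=E[p(G^K)\mid G]$.

**Lemma 9** (Sub-Gaussian increments). *Let $0\le p\le1$ be measurable, and let $\|K\|,\|K'\|\le\rho<1$. Then for $t>0$,*
$$\Pr\Big\{|p_K(G)-p_{K'}(G)|>\frac{t\,\|K-K'\|}{1-\rho}\Big\}\le2e^{-t^2/2}.$$

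*Proof.* Let $\mathcal I=\varphi\circ\Phi^{-1}$. This function is concave, is at most one, and satisfies $\mathcal I(u)\le u\sqrt{2\log(1/u)}$. We claim that for $0\le f\le1$,
$$\big|E[f(G)\{p_K(G)-p_{K'}(G)\}]\big|\le\frac{\|K-K'\|}{1-\rho}\,\mathcal I(Ef).\tag{4}$$

By $L_2$ approximation, we may assume that $f$ and $p$ depend on finitely many coordinates. Let $\tilde f=f_{\sqrt\rho I}$ and $\tilde p=p_{\sqrt\rho I}$. Then
$$\nabla\tilde f(x)=\sqrt{\rho/(1-\rho)}\;E\big[G'f(\sqrt\rho\,x+\sqrt{1-\rho}\,G')\big].$$
Among $[0,1]$-valued functions with a given mean, the covariance with a standard normal coordinate is largest for the indicator of a half-space. Hence $|\nabla\tilde f|\le\sqrt{\rho/(1-\rho)}\,\mathcal I(\tilde f)$, and the same holds for $\tilde p$.

Comparing cross-covariances shows that $E[f(G)p(G^K)]=E[\tilde f(G)\tilde p(G^{K/\rho})]$. Let $K_u=K'+u(K-K')$. Gaussian interpolation gives
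$$\frac d{du}E[\tilde f(G)\tilde p(G^{K_u/\rho})]=\frac1\rho E\big\langle(K-K')\nabla\tilde f(G),\nabla\tilde p(G^{K_u/\rho})\big\rangle .$$
The two gradient bounds and Jensen's inequality now yield (4).

Take $f$ to be the indicator of either one-sided tail event, and let $u$ be its probability. Then (4) gives $tu\le\mathcal I(u)$, so $u\le e^{-t^2/2}$. ∎

**Lemma 10** (Finite-dimensional rules). *Let $P\in\mathcal M_0$, $\lambda>\Lambda_\alpha(P)$ and $T<\infty$. Then there exist*

- *critics $\nu_1,\dots,\nu_m\in\mathcal K\cap\mathcal N$,*
- *pairs $(\gamma_j,\nu'_j)\in\Gamma\times(\mathcal K\cap\mathcal N)$ for $j\le m'$, and*
- *a continuous function $\chi:\Gamma\times\mathbb R^m\times\mathbb R^{m'}\to[0,1]$, uniformly Lipschitz in its last two arguments,*

*with the following property. Let $\xi_\gamma=(G(F_{\gamma,\nu_i}-J))_i$ and $\zeta=(G(F_{\gamma_j,\nu'_j}-J))_j$. Then*
$$E\chi(\gamma,\xi_\gamma,\zeta+y)\ge1-\alpha\quad\text{for all }\gamma\in\Gamma,\ y\in\mathbb R^{m'},\tag{5}$$
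$$\int_{-T}^TE\max_{\gamma\in\Gamma}\chi(\gamma,\xi_\gamma-\theta\mathbf 1,\zeta-\theta\mathbf 1)\,d\theta<\lambda .\tag{6}$$

*Proof.* Choose a feasible $p$ and $0<\rho_0<\rho<1$ with $\rho_0^{-1}\int Ep(G+\theta s_0)\,d\theta<\lambda$. By Assumption 2(3), we can choose two sequences, which terminate if the relevant space is finite-dimensional:

- $\nu_1=0$, and linearly independent $\nu_2,\nu_3,\ldots\in\mathcal K\cap\mathcal N$ with dense span in $\mathcal N$;
- linearly independent functions $F_{\gamma_j,\nu'_j}-J$ with dense span in $\mathcal L$.

Let $\Pi_{\gamma,m}$ project on the span of $\{F_{\gamma,\nu_i}-J:i\le m\}$, and let $d_{\gamma,i}$ be the dual basis of that span. The dual basis exists and is continuous in $\gamma$, because $\bar B_\gamma$ is bounded below. Let $\Pi_\gamma$ be the strong limit of $\Pi_{\gamma,m}$, so that $I-\Pi_\gamma$ projects on $\mathcal S^0_\gamma$. Define $\Pi'_{m'}$ and $d'_j$ in the same way from the second sequence. Put
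$$K_\gamma=\rho_0\{\Pi_{\gamma,m}+(I-\Pi_\gamma)\Pi'_{m'}\}=\rho_0\{(\Pi_{\gamma,m}+I-\Pi_\gamma)\Pi'_{m'}+\Pi_{\gamma,m}(I-\Pi'_{m'})\}.$$
The first product on the right is a contraction. For fixed $m$, the second tends to zero in norm as $m'\to\infty$, uniformly over the compact set $\Gamma$. Choose $m'=m'(m)$, exhausting the second sequence as $m$ grows, so that $\|K_\gamma\|\le\rho$ for all $\gamma$. Define
$$\chi(\gamma,\xi,\zeta)=Ep\Big(\rho_0\sum_i\xi_id_{\gamma,i}+\rho_0(I-\Pi_\gamma)\sum_j\zeta_jd'_j+(I-K_\gamma K_\gamma^*)^{1/2}G'\Big).$$

The Gaussian law inside $p$ differs from that of $G$ on a subspace of dimension at most $m+m'$, and its covariance is at least $(1-\rho^2)I$. In total variation, it is therefore continuous in $(\gamma,\xi,\zeta)$ and Lipschitz in its mean. This gives the stated regularity of $\chi$.

At $(\xi_\gamma,\zeta+y)$, the argument of $p$ is $G^{K_\gamma}$ plus a fixed element of $\mathcal S_\gamma^0$. Feasibility of $p$ gives (5).

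For (6), note that $\chi(\gamma,\xi_\gamma-\theta\mathbf 1,\zeta-\theta\mathbf 1)=p_{K_\gamma}(G-\theta s_0)$. As $m\to\infty$, $K_\gamma^*\to\rho_0I$ strongly. Hence $p_{K_\gamma}\to p_{\rho_0I}$ in $L_2$ for each $\gamma$. Indeed, $p\mapsto p_K$ is an $L_2$ contraction that sends $e^{Gs-\|s\|_2^2/2}$ to the same function with $K^*s$ in place of $s$, and these exponentials have dense span.

By Lemma 8(4), $K_\gamma$ is Lipschitz in $\gamma$, uniformly in $m$. By Lemma 9 and Dudley's bound, the expected oscillation of $\gamma\mapsto p_{K_\gamma}(G)$ at scale $\delta$ is at most $C\delta^b$, uniformly in $m$. Using a finite net, we conclude that
$$E\max_\gamma|p_{K_\gamma}(G)-p_{\rho_0I}(G)|\to0 .$$
The law of $G-\theta s_0$ is equivalent to that of $G$. By bounded convergence, the left side of (6) therefore tends to $\int_{-T}^TEp(G-\rho_0\theta s_0)\,d\theta<\lambda$. ∎

### B.2 Proof of Theorem 1

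*Every score lies on a branch.* Let $(P_n)$ have score $s$. By compactness, every subsequence has a further subsequence along which some $\gamma_n\in\Gamma(P_n)$ converge to a pair $\gamma=(h,q)$. Since $P_n\to P$ in total variation, $\gamma\in\Gamma$.

For bounded $\nu\in\mathcal N$, let $f_n=\phi_{(h_n,q)}+B_{\gamma_n}\nu$. Then $P_nf_n=J(P_n)$, $Pf_n=J$, and $f_n\to F_{\gamma,\nu}$ uniformly. Thus
$$\sqrt n\{J(P_n)-J\}=\sqrt n(P_n-P)f_n\to\langle s,F_{\gamma,\nu}\rangle .$$
The left side does not involve $\nu$, so $s\in\mathcal S_\gamma$ by Assumption 2(3). The limit equals $\langle s,\psi_\gamma\rangle$. By (3), it is the same for every branch that contains $s$.

*Every element of a branch is a score.* Fix $\gamma\in\Gamma$. For $\dot\gamma=(\dot h,\dot q)\in\operatorname{span}(\mathbb H-\mathbb H)\times\operatorname{span}(\mathbb Q-\mathbb Q)$, define
$$M_{\dot\gamma}s=\big(E[s\dot h\mid Z,A,X],\ 1\{\pi\ne0\}E[s\dot q\mid W,A,X]\big).$$
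Let $\mathcal D$ be the linear space of all $M_{\dot\gamma}1$. Then $\mathcal N=\mathcal D^\perp$, and so $\mathcal S_\gamma=\{s\in L^0_2:B_\gamma^*s\in\overline{\mathcal D}\}$.

Call $s\in L_2^0$ *simple* if it is bounded and $B^*_\gamma s\in\mathcal D$. Simple elements are dense in $\mathcal S_\gamma$. To see this, take bounded mean-zero $s_j\to s$ and $v_j\in\mathcal D$ with $v_j\to B^*_\gamma s$. Then $s_j+B^-_\gamma(v_j-B_\gamma^*s_j)$ is simple and tends to $s$.

Let $s$ be simple, with $B_\gamma^*s=M_{\dot\gamma}1$. Adding a multiple of $\gamma^\circ-\gamma$ to $\dot\gamma$ does not change $M_{\dot\gamma}1$. By Assumption 2(1), after adding a large positive multiple we have $\gamma_t=\gamma+t\dot\gamma\in\mathbb H\times\mathbb Q$ for small $t\ge0$. For such $t$, define
$$s_t=(I-tB^-_\gamma M_{\dot\gamma})^{-1}s,\qquad dP_t=(1+ts_t)\,dP,$$
where the inverse is a Neumann series in $L_\infty$. Then $s_t$ has mean zero and tends to $s$ uniformly, so $P_t$ is a probability law for small $t$. Moreover $B_\gamma^*s_t=M_{\dot\gamma}(1+ts_t)$. Hence, for all bounded $\nu$,
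$$P_tB_{\gamma_t}\nu=t\,\big\langle B^*_\gamma s_t-M_{\dot\gamma}(1+ts_t),\nu\big\rangle_{\mathcal V}=0 .$$
So $\gamma_t\in\Gamma(P_t)$. Furthermore,
$$J(P_t)-J=(P_t-P)\phi_{(h_t,q)}=t\langle s,\psi_\gamma\rangle+O(t^2),$$
and this is continuous in $t$.

For a general $s\in\mathcal S_\gamma$, take $t=n^{-1/2}$ along simple approximations whose index grows slowly with $n$. This gives $P_n\ll P$ with score $s$ and with bridge pairs converging to $\gamma$. ∎

We record a refinement for later use. If $\theta=\langle s,\psi_\gamma\rangle\ne0$, rescale the simple approximations to have the same inner product with $\psi_\gamma$. Choosing $t\sim n^{-1/2}$ by the intermediate value theorem then gives, for large $n$,
$$J(P_n)=J+\theta/\sqrt n\quad\text{exactly.}\tag{7}$$

### B.3 Proof of Theorem 4

*Statement 1.* Fix $\gamma\in\Gamma(P)$. By Lemma 6, $\gamma\in\hat\Gamma$ with probability at least $1-\alpha'$. Given the pilot, $\hat J_\gamma$ is an average of bounded independent variables with mean $J$ and some standard deviation $\sigma$.

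The sample variance has mean squared error at most $C\sigma^2/n$. The sample standard deviation therefore has mean squared error at most $C/n$. So $\hat\sigma_\gamma\ge\sigma+n^{-1/8}/2$ outside an event of probability $O(n^{-3/4})$. Use the Berry–Esseen theorem if $\sigma\ge n^{-1/4}$, and Chebyshev's inequality otherwise. In both cases
$$\Pr\{\sqrt n|\hat J_\gamma-J|>\hat z\hat\sigma_\gamma\}\le\alpha-\alpha'+O(n^{-1/4}).$$
This proves coverage. Taking $\bar\nu=0$ in (2) shows that, for every $P\in\mathcal M$,
$$\sup_{\vartheta\in\hat C_n}\sqrt n\,|\vartheta-J(P)|\le C(\kappa+\hat z+\Omega_n).\tag{8}$$
With Lemma 6, this gives the bound on expected length.

*Statements 2 and 3.* For $\gamma\in\hat\Gamma$, let $\bar\gamma\in\Gamma$ be nearest to $\gamma$, and let $\bar\nu\in\mathcal K\cap\mathcal N$ be nearest to $\hat\nu_\gamma$. All remainders below are uniform over $\hat\Gamma$. By Lemma 7,
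$$\sqrt n(\hat J_\gamma-J)=\mathbb G_nF_{\bar\gamma,\bar\nu}+o_P(1).$$
Sample variances converge uniformly on $\mathcal F$, and $\tilde{\mathcal N}\supseteq\mathcal K\cap\mathcal N$ with probability tending to one. So $\|F_{\bar\gamma,\bar\nu}-J\|_2^2\le\|\psi^{\mathcal K}_{\bar\gamma}\|_2^2+o_P(1)$. Because $\psi^{\mathcal K}_{\bar\gamma}$ has least norm in a convex set,
$$\|F_{\bar\gamma,\bar\nu}-J-\psi^{\mathcal K}_{\bar\gamma}\|_2^2\le\|F_{\bar\gamma,\bar\nu}-J\|^2_2-\|\psi_{\bar\gamma}^{\mathcal K}\|^2_2=o_P(1).$$
Asymptotic equicontinuity on $\mathcal F$ now gives
$$\sqrt n(\hat J_\gamma-J)=\mathbb G_n\psi^{\mathcal K}_{\bar\gamma}+o_P(1),\qquad\hat\sigma_\gamma=\|\psi^{\mathcal K}_{\bar\gamma}\|_2+o_P(1).$$
Statement 3 follows, since $0\in\mathcal K\cap\mathcal N$.

These expansions persist under contiguous sequences. By (3), a score in $\mathcal S_\cap$ shifts every $\mathbb G_n\psi_\gamma^{\mathcal K}$ by the same constant, which does not affect length. By (8), the scaled length is uniformly integrable. This proves the inequality in statement 2.

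Finally let $P\in\mathcal M_0$. By Assumption 2(3), for each $\gamma$,
$$\|\psi_\gamma^{R\mathcal K}-\psi_\gamma\|_2^2=\|\psi_\gamma^{R\mathcal K}\|_2^2-\sigma_\gamma^2\to0\quad\text{as }R\to\infty .$$
By Lemma 8(3), these differences are Lipschitz in $\gamma$ with a common constant, so the convergence is uniform. Dudley's bound and a finite net then give $E\sup_\gamma|G(\psi_\gamma^{R\mathcal K}-\psi_\gamma)|\to0$. ∎

### B.4 Proof of Theorem 2

**Lower bound.** Let $C$ be honest, with $\operatorname{Len}_{P,S}(C)\le\lambda$. Put $T=S/\|s_0\|_2$ and $T'=T-\sqrt T$, where $S$ is large.

By Skorokhod's theorem, we can place the samples from $P$ and the process $G$ on one space so that $\mathbb G_ns\to Gs$ in probability for every $s\in\mathcal L$. Let
$$p_n(\theta,G)=\Pr\{J+\theta/\sqrt n\in C_n\mid G\}.$$
Suppose that $P_n\ll P$ has score $s\in\mathcal L$. Its likelihood ratio tends to $e^{Gs-\|s\|_2^2/2}$ in probability, and hence in $L_1$ by Scheffé's lemma. Thus, uniformly in $\theta$,
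$$P_n\{J+\theta/\sqrt n\in C_n\}-Ep_n(\theta,G+s)\to0.\tag{9}$$
Let $p(\theta,\cdot)$ be a subsequential weak-$*$ limit of $p_n$, jointly in both arguments. Define
$$\bar p(x)=\frac1{2T'}\int_{-T'}^{T'}p(\theta,x+\theta s_0)\,d\theta .$$

For $s\in\mathcal S^0_\gamma$ and $\theta\ne0$, take a sequence with score $s+\theta s_0$ that satisfies (7). Honesty and (9) give $\liminf_nEp_n(\theta,G+s+\theta s_0)\ge1-\alpha$. Integrating over $\theta$ with Fatou's lemma shows that $\bar p$ is feasible.

For $|t|\le T$, apply (9) to a sequence with score $ts_0\in\mathcal S_\cap$. This gives $\int_{-T'}^{T'}Ep(\theta,G+ts_0)\,d\theta\le\lambda$. Substituting $t=u+\theta$, we obtain
$$\int_{-\sqrt T}^{\sqrt T}E\bar p(G+us_0)\,du\le\lambda\,T/T'.$$

Now suppose that such a procedure exists for every $S$, with the same $\lambda$. Take a weak-$*$ limit of the functions $\bar p$ as $S\to\infty$. The limit is feasible, and its objective over every bounded range of $u$ is at most $\lambda$. Hence $\Lambda_\alpha(P)\le\lambda$. Since $\inf_C\operatorname{Len}_{P,S}(C)$ increases with $S$, this proves the lower bound in statement 1.

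**Upper bound.** It remains to prove statement 2. With $d_H$ denoting Hausdorff distance, define the pseudometric
$$\Delta(P,P')=d_H\big(\Gamma(P),\Gamma(P')\big)+d_H\big(\mathcal K\cap\mathcal N(P),\mathcal K\cap\mathcal N(P')\big)+\sup_{f,f'\in\mathcal F}\big|\operatorname{Cov}_P(f,f')-\operatorname{Cov}_{P'}(f,f')\big|.$$
Fix $S$, $P\in\mathcal M_0$ and $\lambda>\Lambda_\alpha(P)$. Steps I–III construct an honest $C$ and a radius $\tau>0$ such that
$$\operatorname{Len}_{P',S}(C)\le\lambda\quad\text{whenever }P'\in\mathcal M_0\text{ and }\Delta(P,P')\le\tau.\tag{10}$$

*Step I: construction.* The map $\alpha\mapsto\Lambda_\alpha(P)$ is finite and convex, and hence continuous. Choose $\epsilon>0$ with $\Lambda_{\alpha-3\epsilon}(P)<\lambda-2\epsilon$. Let $\hat C_n$ and $\hat\Gamma$ be as in Section 4, with $(\epsilon,\epsilon/2)$ in place of $(\alpha,\alpha')$.

By (8), there is a $T$ such that the expected measure of $\sqrt n(\hat C_n-J(P'))\setminus[-T,T]$ is at most $\epsilon$ under every $P'\in\mathcal M$. Apply Lemma 10 with this $T$, with level $\alpha-3\epsilon$ and with bound $\lambda-2\epsilon$. The constants below may depend on these choices and on $S$. They do not depend on the small numbers $\delta,\eta,\tau$ introduced next.

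For $j\le m'$, define the local game value
$$\hat y_j=\min_{(h,k)}\max_{(q,g)}E_nF_{(h,q),(g,k)} .$$
Here each of the four functions ranges over the members of its class within $\delta$ of the corresponding component of $(\gamma_j,\nu'_j)$. Let $y_j(P')$ be the same value with $P'$ in place of $E_n$. A min–max is monotone and commutes with adding constants. So for every $P'$, with $\mathbb G_n$ and $\Omega_n$ centered at $P'$,
$$\big|\sqrt n\{\hat y_j-y_j(P')\}-\mathbb G_nF_{\gamma_j,\nu_j'}\big|\le C\delta^b\Omega_n.\tag{11}$$

If $\Delta(P,P')\le\delta$, the domain of the game contains a point $(\bar\gamma,\bar\nu)\in\Gamma(P')\times\mathcal N(P')$. By (1), either player forces the payoff $J(P')$ by playing their components of this point. Hence $y_j(P')=J(P')$ in that case.

For any $\gamma$, let $\gamma^\dagger$ be a nearest point of $\Gamma(P)$. Let $\Sigma_\gamma(P')$ be the covariance matrix under $P'$ of the vector $((F_{\gamma,\nu_i})_i,(F_{\gamma_j,\nu'_j})_j)$, and let $\hat\Sigma_\gamma$ be its sample version. If $\|\hat\Sigma_\gamma-\Sigma_{\gamma^\dagger}(P)\|>\eta$, put $\hat\chi_\gamma(\vartheta)=1$. Otherwise put
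$$\hat\chi_\gamma(\vartheta)=\chi\Big(\gamma^\dagger,\ \sqrt n(E_nF_{\gamma,\nu_i}-\vartheta)_i,\ \sqrt n(\hat y_j-\vartheta)_j\Big).$$
With an independent uniform variable $\upsilon$ on $[0,1]$, set
$$C_n=\Big\{\vartheta\in\hat C_n:\sup_{\gamma\in\hat\Gamma}\hat\chi_\gamma(\vartheta)>\upsilon\Big\}.$$

*Step II: coverage.* Let $P'\in\mathcal M$ and $\gamma\in\Gamma(P')$. All $o(1)$ terms in this step are uniform in $P'$. With probability at least $1-2\epsilon-o(1)$, both $\gamma\in\hat\Gamma$ and $J(P')\in\hat C_n$.

If $\|\Sigma_\gamma(P')-\Sigma_{\gamma^\dagger}(P)\|>2\eta$, then $\hat\chi_\gamma\equiv1$ with probability $1-o(1)$.

Otherwise, note that $P'F_{\gamma,\nu_i}=J(P')$ for every $i$. By (11), the last two arguments of $\chi$ at $\vartheta=J(P')$ are the sum of three terms:

- a normalized sum of bounded centered vectors with covariance $\Sigma_\gamma(P')$;
- the deterministic shift $(0,y)$, where $y=\sqrt n(y_j(P')-J(P'))_j$;
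- an error of size at most $C\delta^b\Omega_n$.

In the bounded Lipschitz metric, the central limit theorem is uniform over bounded vectors, and the two Gaussian laws involved differ by at most $C\sqrt\eta$. So (5) gives
$$E\hat\chi_\gamma(J(P'))\ge1-\alpha+3\epsilon-C(\sqrt\eta+\delta^b)-o(1).$$
Hence $C$ is honest when $\eta$ and $\delta$ are small.

*Step III: length.* Let $P'\in\mathcal M_0$ with $\Delta(P,P')\le\tau\le\delta$. Let $(P_n)$ have score $s\in\mathcal S_\cap(P')$ at $P'$, with $\|s\|_2\le S$. By Lemma 7(2) and contiguity, with probability tending to one every $\gamma\in\hat\Gamma$ is within $\tau$ of $\Gamma(P')$, and so within $2\tau$ of $\gamma^\dagger$. If $\tau$ is small relative to $\eta$, then with probability tending to one the covariance check is triggered for no such $\gamma$.

Apply (2) and (11) at $P'$. Then recenter at $P_n$, writing $\mathbb G_n'$ and $\Omega_n'$ for the recentered quantities. Recentering changes $\Omega_n$ by at most $CS+o(1)$. By (3) and Theorem 1, uniformly over $\Gamma(P')\times(\mathcal K\cap\mathcal N(P'))$,
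$$\sqrt n(P_n-P')F_{\gamma,\nu}=\sqrt n\{J(P_n)-J(P')\}+o(1).$$
Therefore, at $\vartheta=J(P_n)+\theta/\sqrt n$, the last two arguments of $\chi$ differ from
$$(\mathbb G'_nF_{\gamma^\dagger,\nu_i}-\theta)_i\quad\text{and}\quad(\mathbb G'_nF_{\gamma_j,\nu'_j}-\theta)_j$$
by at most $C(1+\Omega'_n)\delta^b+o(1)$, uniformly over $\hat\Gamma$. It follows that
$$\limsup_n\sqrt nE_{P_n}|C_n|\le\epsilon+C\delta^b+\ell(P').$$
Here $\ell(P')$ is the left side of (6), with the Gaussian limit of the empirical process under $P'$ in place of $G$.

As $\Delta(P,P')\to0$, these Gaussian processes converge weakly in $C(\mathcal F)$ to the one under $P$, because their covariances converge and they are uniformly tight. So $\ell(P')\to\ell(P)<\lambda-2\epsilon$. Taking first $\delta$ and then $\tau$ small proves (10).

*Step IV: removing the dependence on $P$.* The pseudometric space $(\mathcal M_0,\Delta)$ is separable, because $\mathbb H\times\mathbb Q$, $\mathcal K$ and $\mathcal F$ are compact. For each rational $\lambda$, cover $\{P:\Lambda_\alpha(P)<\lambda\}$ by open balls of radius $\tau/3$, with $\tau$ as in (10), and take a countable subcover. Enumerate the resulting centers, radii, bounds and procedures over all $\lambda$ as $(P^l,\tau_l,\lambda_l,C^l)$, $l\ge1$.

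Set aside a further pilot sample of size $\lceil\sqrt n\rceil$. By Lemma 7(2), its sets $\tilde\Gamma,\tilde{\mathcal N}$ and its sample covariances give estimates $\hat\Delta_l$ that are consistent for $\Delta(P^l,P)$. This holds under every $P\in\mathcal M$ and under contiguous sequences.

Among the indices $l\le N$ with $\hat\Delta_l\le2\tau_l/3$, choose one with the smallest $\lambda_l$. Let $C^{(N)}$ apply $C^l$ to the remaining data. If no index qualifies, let it apply the level-$\alpha$ interval of Section 4. This selects among finitely many honest procedures, independently of their data. So $C^{(N)}$ is honest.

Let $P\in\mathcal M_0$, and let $\lambda>\Lambda_\alpha(P)$ be rational. For large $N$, some $l\le N$ has $\lambda_l=\lambda$ and $\Delta(P^l,P)<\tau_l/3$. With probability tending to one, the selected index then has $\lambda_l\le\lambda$ and $\Delta(P^l,P)\le\tau_l$. By (8), the complementary event contributes $o(1)$ to the scaled expected length. Thus (10) gives $\operatorname{Len}_{P,S}(C^{(N)})\le\lambda$. ∎

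### B.5 Proofs for Section 3.3

*Proof of Theorem 3.* By Lemma 8(3), $\psi_\gamma$ is Lipschitz in $\gamma$. So $G\psi_\gamma$ has continuous paths and $\sigma_*$ is attained. Also $\langle s_0,\psi_\gamma\rangle=1$, so $\sigma_\gamma>0$ and
$$s_0-\psi_\gamma/\sigma_\gamma^2\in\mathcal S_\gamma^0.\tag{12}$$

*Statement 1.* The function $p(G)=1\{|G\psi_\gamma|\le z\sigma_\gamma\text{ for some }\gamma\}$ is feasible. Its objective is the expected measure of $\bigcup_\gamma[G\psi_\gamma\pm z\sigma_\gamma]$, which is at most $L_P(z)$.

By (12), $\theta s_0$ is at distance $|\theta|/\sigma_\gamma$ from a point of $\mathcal S^0_\gamma$. For feasible $p$, the Neyman–Pearson lemma gives $Ep(G+\theta s_0)\ge\Phi(z_1-|\theta|/\sigma_*)$. Integrating over $\theta$ gives the lower bound.

*Statement 2.* Here $\psi_\gamma\in\mathcal S_\cap\cap\mathcal L$, so $s_0=\psi_\gamma/\sigma_*^2$. The objective equals $E[p(G)w(G)]$, where
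$$w(G)=\int e^{\theta Gs_0-\theta^2\|s_0\|_2^2/2}\,d\theta$$
increases with $|Gs_0|$. Under the single constraint $Ep(G)\ge1-\alpha$, it is minimized by $1\{|Gs_0|\le z\|s_0\|_2\}$. The minimum is $2z\sigma_*$, which equals $L_P(z)$.

*Statement 3.* By enlarging $C_P$, we may assume that $z$ is large. Let $\delta=z^{-2/(2+\beta)}$. Cover $\Gamma$ by $M$ closed cells of diameter at most $\delta$, with $\log M\le C\delta^{-\beta}$. In cell $j$, let $\gamma_j$ maximize $\sigma_\gamma$, and abbreviate $\psi_j=\psi_{\gamma_j}$ and $\sigma_j=\sigma_{\gamma_j}$. Put
$$\epsilon=2\log(Mz)/z=O(\delta^b),\qquad a=z-\epsilon .$$

Let $p$ be feasible. Write $x$ for the observed process, and put $\xi=x(\psi_j)/\sigma_j$ and $t=\theta/\sigma_j$. By (12), the law of $G+\theta s_0$ has density $e^{t\xi-t^2/2}$ with respect to a law under which $E(1-p)\le\alpha$. Since $\alpha\le e^{-z^2/2}$,
$$\int E_{\theta s_0}\big[(1-p)1\{|\xi|\le a\}\big]\,d\theta\le\alpha\sigma_j\int e^{a|t|-t^2/2}\,dt\le6\sigma_*e^{-(z^2-a^2)/2}\le\frac{6\sigma_*}{Mz}.$$
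Summing over $j$ gives
$$\Lambda_\alpha(P)\ge E\Big|\bigcup_j[G\psi_j\pm a\sigma_j]\Big|-\frac{6\sigma_*}z .$$

Let $G_*=\max_\gamma|G\psi_\gamma|$. The gaps in the union have total length at most $2G_*$. There are no gaps if $G_*\le a\sigma_*/2$, because the widest interval then contains every center. The expected total gap is therefore at most $4EG_*^2/(a\sigma_*)=O(1/z)$.

By the choice of $\gamma_j$ and Dudley's bound, the hull of the union has expected length
$$2E\max_j(G\psi_j+a\sigma_j)\ge L_P(z)-2\epsilon\sigma_*-C\delta^b .$$
Since $\delta^b=z^{-(2-\beta)/(2+\beta)}$, the claimed inequality follows.

Finally, as $z\to\infty$, the variable $\max_\gamma\{G\psi_\gamma-z(\sigma_*-\sigma_\gamma)\}$ decreases to $\max_{\sigma_\gamma=\sigma_*}G\psi_\gamma$, by continuity and compactness. Dominated convergence gives the expansion. ∎

*Calculations for Example 1.* Assumption 2 holds, with condition 2(b), and $J=0$. Let
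$$e_0=2AY,\qquad e_1=W(1-2A),\qquad e_2=AZY,\qquad e_3=AWZ .$$
These are orthogonal, with squared norms $2,1,\frac12,\frac12$. Writing $u=u_1$, we have
$$\phi_\gamma=e_0+ue_1+ve_2-uve_3 .$$
The space $B_\gamma\mathcal N$ is spanned by $e_2-ue_3$, $e_1-ve_3$ and $(1-A)Z(Y-u_0W)$. The last function is orthogonal to $e_0,\dots,e_3$. So $\mathcal S_\gamma$ meets $\operatorname{span}(e_1,e_2,e_3)$ in the line through $s_{u,v}=ve_1+2ue_2+2e_3$. Projecting gives
$$\psi_\gamma=e_0+\frac{uv\,s_{u,v}}{2+2u^2+v^2},\qquad\sigma_\gamma^2=2+\frac{u^2v^2}{2+2u^2+v^2}.$$
The variance is largest at $|u|=|v|=r$. The vectors $\psi_\gamma-e_0$ lie in a three-dimensional ball of radius $r/\sqrt3$. Hence $E\max_\gamma G\psi_\gamma\le r$, which gives the bound on $L_P(z)$.

Now let an honest interval satisfy $\sqrt n|C_n|\to\lambda$ in $P$-probability. By Theorem 1, for $t>0$ there are sequences with scores $ts_{r,r}$ and $-ts_{-r,-r}$. These scores are at distance $2\sqrt2\,t$, and the two targets differ by $(2tr^2+o(1))/\sqrt n$.

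Suppose that $2tr^2>\lambda$. By contiguity, under either sequence $C_n$ contains both targets with probability tending to zero. The interval therefore yields a test between the two sequences with both limiting error probabilities at most $\alpha$. By local asymptotic normality, this requires $2\sqrt2\,t\ge2z_1$. Letting $t$ decrease to $\lambda/(2r^2)$ gives $\lambda\ge\sqrt2z_1r^2$. ∎
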